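# On Block Diagonal Kalman Gains and the Independence of Innovations in Networked Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor that corrects each subsystem with its own measurements can match the lumped Kalman filter in steady state when the Kalman gain is block diagonal. This paper asks whether that can be a coincidence of the whole network, or must be caused by the individual subsystems. The networks considered are in discrete time and have independent subsystem noises. Their internal inputs act only through the states and are left invertible from the local measurements. For every topology, a block diagonal Kalman gain makes the innovations exactly independent beyond a distance fixed by the subsystem order and the node degree. Under a rank condition called transparency, which is made explicit for large tori and graphs of large girth, the innovations of all subsystems are independent. For transparent observable networks, a stabilizing block diagonal gain is then the Kalman gain if and only if three identities hold for each subsystem and one sparse identity holds for the connection matrix. Two consequences follow. With scalar two-way coupling on such graphs, a block diagonal Kalman gain requires a subsystem zero on the unit circle. With one-way point-to-point links and no such zero, it is characterized by an analogue of Burke's theorem, and it survives every rewiring that preserves link spectra and observability.

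## I. Introduction

A basic issue in estimating the states of a large network is the accuracy lost when each subsystem uses only its own measurements to correct its prediction. The coordinated distributed one-step state predictor (CDOSSP) of [2] works in this way. Zhou [1, Theorems 3 and 4] showed that, when the Kalman covariance converges to a positive definite limit, the CDOSSP can reach the same steady state accuracy exactly when the limiting Kalman gain is block diagonal. The first half of [1] tests observability from subsystem transfer function matrices (TFMs) and the connection matrix. The condition on the gain, in contrast, requires the Riccati solution of the whole network.

Related work has mainly taken two directions. One proves that optimal gains decay in space [3], [4]. The other finds continuous time systems whose optimal gains are exactly decentralized, such as diffusion and wave equations with matched parameters [5], [6]. McCurdy, Collins and Jensen [7] treat circulant regulators, certain $2\times2$ regulators and second order systems built from these, and they leave a general characterization open.

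These results do not say what a block diagonal gain implies about a heterogeneous network. It means that no subsystem needs the innovation of another. *Must the innovations then be independent? And does the property belong to the subsystems, so that it persists when they are connected differently?* The gain is a product of factors that are generally dense, so cancellations involving the whole network are conceivable. Examples below show that correlated innovations do occur.

In this paper, such cancellations are limited or excluded for discrete time networks whose subsystems are left invertible from internal inputs to measurements.

- For any topology, the innovation covariance has finite range (Theorem 1).
- For transparent networks, it is block diagonal (Theorem 2). This gives a subsystem based criterion for a stabilizing block diagonal gain to be optimal in an observable network (Theorem 3).
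- The criterion is worked out for scalar two-way coupling (Theorem 4) and for one-way point-to-point links (Theorem 5).

Several ingredients are classical. The whiteness test is due to Mehra [8], and Lemma 2 is standard geometric control theory [9]. The identities in Theorem 3 are equality versions of the dissipativity certificates of [10], [11]. Theorem 5 is analogous to Burke's theorem [12] and to quasi-reversibility [13]. In those theories, local structure is a sufficient condition for a network property. The main contribution here is that optimality of a block diagonal gain forces the local structure.

Section II describes the model. Section III proves independence and gives the criterion. Section IV applies it to the two classes of connections, and Section V concludes. Proofs are collected in the appendix.

For a constant matrix, $X^*$ is the conjugate transpose. For a rational matrix, $X^*(\lambda)=X(1/\bar\lambda)^*$, and $X^+$ is a rational left inverse. A matrix is stable if its spectral radius is less than one. When a subsystem index is dropped, vectors are stacked and matrices are placed block diagonally, unless defined otherwise.

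## II. System Description and Some Preliminaries

Consider finitely many real subsystems
$$
x_i(t+1)=A_ix_i(t)+E_iv_i(t)+B_id_i(t),\qquad z_i=H_ix_i,\qquad y_i=C_ix_i+w_i, \tag{1}
$$
connected by $v=\Phi z$. The noises $d_i,w_i$ are mutually independent, white and Gaussian, with identity covariance. This is the time invariant estimation model of [1] with $A_{\bf SS}=0$, $C_{\bf S}=0$ and normalized measurement noise. Arbitrary real weights are allowed in $\Phi$.

A diagonal block of $\Phi$ can be absorbed into $A_i$, and redundant outputs can be removed by factoring a block column of $\Phi$. We therefore assume that $\Phi_{ii}=0$ and that every block column of $\Phi$ has full column rank.

Fix an undirected graph on the subsystems such that $\Phi_{ij}=0$ unless $i$ and $j$ are adjacent. Let $\Delta$ be its largest degree and $n$ the largest subsystem order. Put
$$
r=(\Delta+3)n .
$$

The following assumption is in force throughout. It is the hypothesis under which transmission zeros are handled in [1, Lemma 2].

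**Assumption 1.** Every $G_i^{[1]}(\lambda)=C_i(\lambda I-A_i)^{-1}E_i$ has full column normal rank.

The next assumption is used only where it is mentioned. It says that no subsystem has a zero on the unit circle.

**Assumption 2.** For every $i$ and every $|\lambda|=1$, the matrices
$$
\begin{bmatrix}\lambda I-A_i&E_i\\ C_i&0\end{bmatrix},\qquad
\begin{bmatrix}\lambda I-A_i&B_i\\ H_i&0\end{bmatrix}
$$
have full column rank and full row rank, respectively.

Let $A_\Phi=A+E\Phi H$. For a gain $K$, not necessarily block diagonal, put $F_\Phi=A_\Phi-KC$. The prediction error and the residual obey
$$
\tilde x(t+1)=F_\Phi\tilde x(t)+Bd(t)-Kw(t),\qquad e=C\tilde x+w. \tag{2}
$$
Let $T(\lambda)$ be the TFM from the noises to $e$. The Kalman gain is $A_\Phi PC^TS^{-1}$, where $S=I+CPC^T$ and $P$ is the stabilizing solution of the filter Riccati equation. Its residual is called the innovation. Whenever this gain is mentioned, its existence is part of the statement. All processes are taken in steady state.

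**Lemma 1** ([8]). If $K$ is the Kalman gain, then $e$ is white and $TT^*=S$. Conversely, if $F_\Phi$ is stable, $(A_\Phi,C)$ is observable and $TT^*$ is constant, then $K$ is the Kalman gain.

**Lemma 2.** For each $i$ there are a subspace $\mathcal V_i\subseteq\ker C_i$ and a matrix $\Lambda_i$, with $(A_i+E_i\Lambda_i)\mathcal V_i\subseteq\mathcal V_i$, having the following property. If a trajectory of $\xi(s+1)=A_i\xi(s)+E_i\nu(s)$ satisfies $C_i\xi(s)=0$ for $t\le s\le t+n$, then $\xi(t)\in\mathcal V_i$ and $\nu(t)=\Lambda_i\xi(t)$.

When $K=\operatorname{diag}\{K_i\}$, put $F_i=A_i-K_iC_i$. The system (2) is then a network, with the same $\Phi$, of *error subsystems*
$$
\begin{bmatrix}\tilde z_i\\ e_i\end{bmatrix}
=\begin{bmatrix}G_i&N_i\\ L_i&M_i\end{bmatrix}
\begin{bmatrix}\tilde v_i\\ \operatorname{col}\{d_i,w_i\}\end{bmatrix},
$$
where
$$
\begin{aligned}
G_i&=H_i(\lambda I-F_i)^{-1}E_i,& N_i&=H_i(\lambda I-F_i)^{-1}[B_i\ \ {-K_i}],\\
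L_i&=C_i(\lambda I-F_i)^{-1}E_i,& M_i&=C_i(\lambda I-F_i)^{-1}[B_i\ \ {-K_i}]+[0\ \ I].
\end{aligned}
$$
Since $L_i=[I+C_i(\lambda I-A_i)^{-1}K_i]^{-1}G_i^{[1]}$, each $L_i$ has a rational left inverse. With the noises grouped by subsystem,
$$
T=LT_v+M,\qquad T_v=(I-\Phi G)^{-1}\Phi N. \tag{3}
$$

## III. Independence of the Innovations and a Subsystem Based Criterion

The first result places no restriction on the topology, and it also covers gains that use nearby measurements.

**Theorem 1.** Let $\kappa\ge1$. Suppose that the Kalman gain satisfies $K_{ij}=0$ whenever $\operatorname{dist}(i,j)>\kappa$. Then
$$
S_{ij}=0\quad\text{whenever}\quad \operatorname{dist}(i,j)>\kappa(\Delta+2)n+n .
$$
In particular, if the Kalman gain is block diagonal, subsystems more than $r$ apart have independent innovation processes.

The range does not depend on the size of the network, the coupling strengths or the stability margin.

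To remove the remaining correlations, we need to recover the input of a subsystem by looking at it from one side. Call each scalar internal input, that is, each row of $\Phi$, a *channel*. A channel is *fed* by the subsystems on whose outputs its row is nonzero. It is *internal* to a set $W$ of subsystems if its owner and all subsystems feeding it belong to $W$.

A set $W\ni i$ *exposes* $i$ if the submatrix of $I-\Phi HE$ whose rows are the channels internal to $W$, and whose columns are the channels of $i$, has full column rank.

**Definition 1.** The network is *transparent* if the pairs $\{i,j\}$ with $0<\operatorname{dist}(i,j)\le r$ can be listed in an order with the following property. Each pair has disjoint sets $W$ and $W'$, exposing $i$ and $j$ respectively, such that every other pair $(a,b)\in W\times W'$ either is more than $r$ apart or occurs earlier in the list.

This condition involves neither the gain nor the noises. On common graphs it reduces to small rank tests. A *large torus* will mean $(\mathbb Z/\ell\mathbb Z)^q$ with nearest neighbour edges and $\ell>2r+8$. Its generators are $g_1,\dots,g_q$, and $q=1$ gives a ring. A graph of *large girth* will mean one with all degrees at least two and girth greater than $2r+8$.

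**Lemma 3.** A network on a large torus or a graph of large girth is transparent in each of the following cases.

(a) *Scalar two-way coupling.* All $v_i$ and $z_i$ are scalars, $H_iE_i\ne0$, and $\Phi_{ij}\neq0$ for every ordered pair of adjacent subsystems.

(b) *Point-to-point coupling.* Each row of $\Phi$ has one nonzero entry, and the following matrices have full column rank. Let $\Theta_i(\mathcal P,\mathcal Q)$ be the submatrix of $\Phi HE$ whose columns are the channels of $i$ fed by $\mathcal P$, and whose rows are the channels of $\mathcal Q$ fed by $i$.

- On a torus, take $\mathcal P=\{i\mp g_k\}_{k=1}^q$ and $\mathcal Q=\{i\pm g_k\}_{k=1}^q$, for every $i$ and both signs.
- On a graph of large girth, take $\mathcal P$ to be any one neighbour of any $i$, and $\mathcal Q$ the remaining neighbours.

A matrix with no columns is regarded as having full column rank.

**Theorem 2.** If the network is transparent and its Kalman gain is block diagonal, then $S$ is block diagonal. The innovation processes of the subsystems are therefore mutually independent.

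**Example 1.** Neither transparency nor Assumption 1 can simply be omitted.

Take two copies of
$$
x(t+1)=v(t)+u(t),\quad z=x+2u,\quad y=x+w,\quad u(t)=d(t-1)-\tfrac12d(t-2),
$$
where $d(t-1)$ and $d(t-2)$ are stored as states. Let $\Phi_{12}=\Phi_{21}=1/2$. The network is stable, and $x_1(t)=x_2(t)=d_1(t-2)+d_2(t-2)$. The state at time $t+1$ is independent of $y(t)$, so the Kalman gain is zero. Assumption 1 holds and $H_iE_i=1$, but $S_{12}=2$.

Next, send one white noise along two equally long chains of unit delays, with sensors only at the two ends. Assumption 1 fails. The Kalman gain is again zero, and the two innovations are correlated however far apart the ends are.

Theorem 2 leads to a criterion of the same kind as the observability test in [1].

**Theorem 3.** Suppose that the network is transparent and observable. Then $K=\operatorname{diag}\{K_i\}$ is its Kalman gain if and only if $F_\Phi$ is stable and there are constant matrices $S_i$ and real rational matrices $X_i=X_i^*$, $Y_i$, $Z_i=Z_i^*$ such that, for every $i$,
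$$
\begin{aligned}
L_iX_iL_i^*+M_iM_i^*&=S_i,\\
G_iX_iL_i^*+N_iM_i^*&=Y_iL_i^*,\\
G_iX_iG_i^*+N_iN_i^*&=Z_i+G_iY_i^*+Y_iG_i^*,
\end{aligned}\tag{4}
$$
and
$$
X=\Phi Z\Phi^*+\Phi Y+Y^*\Phi^*. \tag{5}
$$
Necessity does not use observability, and sufficiency does not use transparency.

Because $L_i$ is left invertible, (4) determines $X_i$, $Y_i$ and $Z_i$ in turn from $K_i$ and $S_i$. The only unknowns are thus two constant matrices per subsystem. Equation (5) relates subsystems at most two edges apart.

The connection matrix does not appear in (4). This allows it to be varied, as follows.

**Lemma 4.** Suppose that (4) holds. Let $\Psi$ be any connection matrix, possibly complex, that satisfies (5) in place of $\Phi$. Then the corresponding residual TFM satisfies $T_\Psi T_\Psi^*=\operatorname{diag}\{S_i\}$. If Assumption 2 also holds, $F_\Psi$ has no eigenvalue on the unit circle.

## IV. Conditions for Two Classes of Connections

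### A. Scalar two-way coupling

This class includes diffusive coupling through a weighted graph Laplacian, once the diagonal terms are absorbed into the subsystems.

**Theorem 4.** Consider a network as in Lemma 3(a).

(i) If it is observable, then $K=\operatorname{diag}\{K_i\}$ is its Kalman gain if and only if $F_\Phi$ is stable and there are real rational scalars $Y_i$ such that, for all $i$ and $j$,
$$
\begin{gathered}
M_iM_i^*\text{ is constant},\qquad N_iM_i^*=Y_iL_i^*,\qquad N_iN_i^*=G_iY_i^*+Y_iG_i^*,\\
\Phi_{ij}Y_j+\Phi_{ji}Y_i^*=0 .
\end{gathered}\tag{6}
$$

(ii) If Assumption 2 holds, the Kalman gain is not block diagonal.

The first condition in (6) is the whiteness identity for the *isolated* subsystem. The last shows that $\Phi_{ij}$ and $\Phi_{ji}$ can be multiplied by any common real factor, separately on each edge. The same gain remains optimal as long as the predictor stays stable and the network stays observable.

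Part (ii) holds for all nonzero coupling strengths and all noise levels compatible with Assumption 2, however they are tuned. It is specific to discrete time. In continuous time, take $\dot x=(-I+J)x+d$ and $y=x+w$, with unit noise intensities. The Kalman gain is $(\sqrt2-1)I$ for every skew-symmetric $J$, although the subsystems have no finite zeros.

**Example 2.** With zeros on the unit circle, a block diagonal Kalman gain is possible. Take copies of
$$
\begin{gathered}
x^1(t+1)=d(t),\qquad x^2(t+1)=x^1(t),\qquad x^3(t+1)=x^2(t)+v(t),\\
x^4(t+1)=ax^4(t)+x^3(t),\qquad z=x^3-x^1,\qquad y=x^4+w,
\end{gathered}
$$
and any symmetric $\Phi$ with zero diagonal and $\|\Phi\|<1$. The network is observable. The TFM from $d$ to the stacked $x^3$ is $\lambda^{-2}(\lambda I-\Phi)^{-1}(I-\lambda\Phi)$, which is unitary on the unit circle. So $x^3$ is white with identity covariance.

By Lemma 1, the Kalman gain has blocks $\operatorname{col}\{0,0,0,k\}$, where $k$ is the Kalman gain of the scalar $x^4$ equation driven by unit white noise. The subsystem TFM from $d$ to $z$ is $\lambda^{-3}-\lambda^{-1}$, which vanishes at $\lambda=\pm1$.

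### B. One-way point-to-point links

Now let each row of $\Phi$ contain a single nonzero entry equal to one, as in [1]. The channels by which one subsystem feeds another form a *link*. In this class even the stability condition becomes local. Spectral densities below are real rational, positive semidefinite and free of poles on the unit circle.

**Theorem 5.** Suppose that no two subsystems feed each other, that the network is transparent and observable, and that Assumption 2 holds. Then $K=\operatorname{diag}\{K_i\}$ is its Kalman gain if and only if every $F_i$ is stable and a spectral density can be assigned to each link with the following property.

Drive any isolated error subsystem by stationary Gaussian signals on its incoming links that have the assigned densities and are independent of each other and of its noises. Then:

1. its residual is white;
2. the signals on its outgoing links have the assigned densities;
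3. its residual and the signals on its outgoing links are mutually independent processes.

Here independent inputs produce independent outputs, as Poisson arrivals produce Poisson departures in Burke's theorem. The signals in the connected network need not be independent, since they travel along common paths.

**Corollary 1.** Under the hypotheses of Theorem 5, suppose that the Kalman gain is block diagonal.

(i) No internal output feeds two different subsystems.

(ii) Take finitely many copies of the subsystems, and match their outgoing links one-to-one with incoming links of equal density. Insert arbitrary constant delays in the links, modelled in the predictor by states with zero gain. Then the original $K_i$ give a stable predictor with white, mutually independent residuals of unchanged covariance. They form the Kalman gain whenever the new network is observable.

(iii) Suppose that the original network is a translation invariant torus, with one link leaving each subsystem in each direction $g_k$. Then (ii) applies to every network that matches outgoing and incoming links of equal index $k$. In particular, it applies to tori of every size.

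**Example 3.** Let all signals below have dimension $m$, and let the $U_i$ be arbitrary orthogonal matrices. Take
$$
\begin{aligned}
\xi_i(t+1)&=1.5\,\xi_i(t)+v_i(t)+\sqrt{1.2}\,d_i'(t),& y_i&=\xi_i+w_i,\\
\zeta_i(t+1)&=U_i\big(0.5\,\xi_i(t)-0.6\,v_i(t)\big)+\sqrt{0.44}\,d_i''(t),& z_i&=\zeta_i .
\end{aligned}
$$
These subsystems are unstable and satisfy Assumptions 1 and 2, and $H_iE_i=-0.6\,U_i$ is invertible. For every permutation matrix $\Phi$, the Riccati equation has the block diagonal solution with blocks $\operatorname{diag}\{4I,I\}$. Indeed, the measurement update reduces $4$ to $0.8$, and
$$
1.5^2(0.8)+1+1.2=4,\qquad 0.5^2(0.8)+0.36+0.44=1,\qquad (1.5)(0.5)(0.8)-0.6=0 .
$$
The solution is stabilizing because both it and $BB^T$ are positive definite. Thus $K_i=\operatorname{col}\{1.2I,\,0.4U_i\}$ and $S_i=5I$, for every wiring and every number of subsystems.

## V. Concluding Remarks

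For networks of the form (1) with left invertible subsystems, a block diagonal Kalman gain forces the innovation correlations to have finite range. In transparent networks it forces them to vanish between distinct subsystems. The equivalence studied in [1] is then explained by subsystem identities. On large tori and graphs of large girth, these identities rule out scalar two-way coupling with nonzero first Markov parameters, unless a zero lies on the unit circle. For one-way point-to-point links without such zeros, they make optimality insensitive to rewiring and delays in the sense of Corollary 1.

Direct feedthrough from internal inputs and subsystems that are not left invertible are not covered. The radius $r$ is not claimed to be sharp. The results concern the steady state, and do not assert convergence of the CDOSSP from an arbitrary initial covariance.

## Appendix: Proof of the Technical Results

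**Proof of Lemma 1.** Let $F_\Phi$ be stable, and let $P$ be the stationary error covariance. Then
$$
\Xi:=\mathbb E\{\tilde x(t+1)e^T(t)\}=A_\Phi PC^T-K(I+CPC^T).
$$
So $K$ is the Kalman gain exactly when $\Xi=0$. Both claims follow from $\mathbb E\{e(t+k)e^T(t)\}=CF_\Phi^{k-1}\Xi$ for $k\ge1$. ◇

**Proof of Lemma 2.** Drop the index $i$. Let $\mathcal V^0$ be the state space, and put
$$
\mathcal V^{k+1}=\{\xi\in\ker C:\ A\xi\in\mathcal V^k+\operatorname{im}E\}.
$$
Thus $\mathcal V^k$ consists of the states from which some input keeps the first $k$ outputs zero. These subspaces decrease and are constant from $k=n$ on. Put $\mathcal V=\mathcal V^n$. Since $A\mathcal V\subseteq\mathcal V+\operatorname{im}E$, there is a $\Lambda$ with $(A+E\Lambda)\mathcal V\subseteq\mathcal V$.

For the given trajectory, $\xi(t)$ and $\xi(t+1)$ both lie in $\mathcal V$. So $u=\nu(t)-\Lambda\xi(t)$ satisfies $Eu\in\mathcal V$, and
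$$
G^{[1]}(\lambda)\big[u+\Lambda(\lambda I-A-E\Lambda)^{-1}Eu\big]=C(\lambda I-A-E\Lambda)^{-1}Eu=0 .
$$
By Assumption 1 the bracket vanishes. Letting $\lambda\to\infty$ gives $u=0$. ◇

**Proof of Theorem 1.** Fix $j$, and let $\varepsilon$ be a component of $e_j(0)$. Put
$$
\begin{gathered}
h=(\Delta+2)n,\qquad \mathcal N_k=\{a:\operatorname{dist}(a,j)>\kappa h+k\},\\
\xi(t)=\mathbb E\{\tilde x(t)\varepsilon\},\qquad \nu(t)=\Phi H\xi(t).
\end{gathered}
$$
The blocks of $F_\Phi$ and $K$ vanish beyond distance $\kappa$. By (2), the noises $d_a(t)$ and $w_a(t)$ are therefore uncorrelated with $\varepsilon$ when $a\in\mathcal N_0$ and $-h\le t\le-1$. By whiteness, $e(t)$ is uncorrelated with $\varepsilon$ for all $t<0$.

Write (2) as $\tilde x(t+1)=A_\Phi\tilde x(t)+Bd(t)-Ke(t)$ and correlate with $\varepsilon$. For $a\in\mathcal N_0$ and $-h\le t\le-1$, this gives
$$
\xi_a(t+1)=A_a\xi_a(t)+E_a\nu_a(t),\qquad C_a\xi_a(t)=0. \tag{a.1}
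$$
By Lemma 2, $\xi_a(t)\in\mathcal V_a$ and $\nu_a(t)=\Lambda_a\xi_a(t)$ for $-h\le t\le-n-1$. Define
$$
\eta_a(t)=(A_a+E_a\Lambda_a)^{t+h}\xi_a(-h),\qquad t\ge-h .
$$
Then $C_a\eta_a(t)=0$ for all $t\ge -h$, and $\eta_a(t)=\xi_a(t)$ for $-h\le t\le-n$.

For $a\in\mathcal N_1$, all neighbours of $a$ lie in $\mathcal N_0$. The sequence
$$
\Lambda_a\eta_a(t)-\sum_b\Phi_{ab}H_b\eta_b(t)
$$
is the output of an autonomous linear system of order at most $(\Delta+1)n$. It vanishes at its first $h-n=(\Delta+1)n$ instants, so it vanishes identically by the Cayley–Hamilton theorem. Hence
$$
\eta_a(t+1)=A_a\eta_a(t)+E_a\sum_b\Phi_{ab}H_b\eta_b(t),\qquad a\in\mathcal N_1,\quad t\ge-h .
$$
Comparing this with (a.1), induction on $k$ gives $\xi_a(k-n)=\eta_a(k-n)$ for $a\in\mathcal N_k$ and $0\le k\le n$.

Thus $C_i\xi_i(0)=0$ for $i\in\mathcal N_n$. Since $w_i(0)$ is independent of $\varepsilon$, we obtain $\mathbb E\{e_i(0)\varepsilon\}=0$. Independence of the processes follows because $e$ is white and Gaussian. ◇

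**Proof of Lemma 3.** We first describe the exposing sets.

In case (a), let $c$ be a neighbour of $i$, and let $W$ consist of $c$ and all its neighbours. The channel of $c$ is internal to $W$, and $\Phi_{ci}H_iE_i\ne0$. So $W$ exposes $i$.

In case (b), take $W=\{i\}\cup\mathcal Q$. The channels of $i$ fed by $\mathcal Q$ are internal and supply rows of the identity. The channels of $\mathcal Q$ fed by $i$ are internal and supply $-\Theta_i(\mathcal P,\mathcal Q)$ on the remaining columns. So $W$ exposes $i$.

On a graph of large girth, list the pairs by decreasing distance. Given $\{i,j\}$, choose $c$ or $\mathcal Q$ so as to avoid the next vertex on the shortest path from $i$ to $j$. Choose $W'$ in the same way at $j$. Every other pair in $W\times W'$ is joined by a non-backtracking walk that properly extends this path and has length at most $r+4$. By the girth bound, the walk is a shortest path. The pair is therefore farther apart than $i$ and $j$, which also shows that $W$ and $W'$ are disjoint.

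On a large torus, name each pair so that the shortest representative $\delta\in\mathbb Z^q$ of $i-j$ is lexicographically positive. List the pairs by decreasing $\delta$. At $i$, use $c=i+g_1$ or $\mathcal Q=\{i+g_k\}_k$. At $j$, use the reflected choice. Every other pair $(a,b)\in W\times W'$ has $a-b$ represented by $\delta+\delta'$, where $\delta'$ is lexicographically positive and $\|\delta'\|_1\le4$. Since $r+4<\ell/2$, this is its shortest representative. So $a\ne b$, and the pair either is more than $r$ apart or occurs earlier. ◇

**Proof of Theorem 2.** Suppose that $W$ exposes $i$. Let $\Omega_a$ be the submatrix of $I-\Phi G$ whose rows are the channels internal to $W$ and whose columns are the channels of $a$. Then $\Omega_a=0$ for $a\notin W$.

The rows of $\Omega_i$ owned by $i$ are rows of the identity, since $\Phi_{ii}=0$. Its other rows, multiplied by $\lambda$, tend to the corresponding rows of $-\Phi HE$ as $\lambda\to\infty$. Hence $\Omega_i$ has full column normal rank.

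Let $T_a$ and $T_{v,a}$ be the block rows of $T$ and $T_v$ belonging to $a$. Write $\equiv$ for equality outside the columns of the noises of $W$. The rows of $(I-\Phi G)T_v=\Phi N$ that are internal to $W$, together with (3), give
$$
\sum_{a\in W}\Omega_aT_{v,a}\equiv0,\qquad T_a\equiv L_aT_{v,a}\quad(a\in W).
$$
It follows that
$$
\sum_{a\in W}\alpha_aT_a\equiv0,\qquad \alpha_i=I,\qquad \alpha_a=L_i\Omega_i^+\Omega_aL_a^+\quad(a\ne i).
$$
In the same way, a set $W'$ exposing $j$ gives a combination $\sum_{b\in W'}\beta_bT_b$, with $\beta_j=I$, supported on the noise columns of $W'$.

If $W$ and $W'$ are disjoint, these two combinations have disjoint column supports. Since $TT^*=S$,
$$
\sum_{a\in W}\sum_{b\in W'}\alpha_aS_{ab}\beta_b^*=0. \tag{a.2}
$$
Now go through the list in Definition 1. By Theorem 1 and induction, every term of (a.2) other than $S_{ij}$ is zero. Hence $S_{ij}=0$. ◇

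**Proof of Lemma 4.** Put $\Gamma=\Psi G$, $D=I-\Gamma$, $J=Y-GX$ and $S=\operatorname{diag}\{S_i\}$. By (4), $NM^*=JL^*$ and $MM^*=S-LXL^*$. Expanding $T_\Psi=LD^{-1}\Psi N+M$ gives
$$
T_\Psi T_\Psi^*=S+LD^{-1}\big[\Psi NN^*\Psi^*+\Psi JD^*+DJ^*\Psi^*-DXD^*\big](D^*)^{-1}L^* .
$$
The terms in the bracket are
$$
\begin{aligned}
\Psi NN^*\Psi^*&=\Psi Z\Psi^*+\Gamma Y^*\Psi^*+\Psi Y\Gamma^*-\Gamma X\Gamma^*,\\
\Psi JD^*&=\Psi Y-\Gamma X-\Psi Y\Gamma^*+\Gamma X\Gamma^*,\\
DJ^*\Psi^*&=Y^*\Psi^*-X\Gamma^*-\Gamma Y^*\Psi^*+\Gamma X\Gamma^*,\\
-DXD^*&=-X+\Gamma X+X\Gamma^*-\Gamma X\Gamma^* .
\end{aligned}
$$
Adding them shows that, under (4) alone,
$$
T_\Psi T_\Psi^*=S+LD^{-1}\big[\Psi Z\Psi^*+\Psi Y+Y^*\Psi^*-X\big](D^*)^{-1}L^*. \tag{a.3}
$$
This proves the first claim. In particular, $T_\Psi$ is bounded on the unit circle and has no pole there.

An eigenvalue $\mu$ of $F_\Psi$ with $|\mu|=1$ must therefore be unobservable from $C$ or uncontrollable from $[B\ \ {-K}]$.

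- In the first case, some $p\ne0$ satisfies $(\mu I-A)p-E(\Psi Hp)=0$ and $Cp=0$.
- In the second, some $p\neq0$ satisfies $p^*B=0$ and $p^*K=0$, and hence $p^*(\mu I-A)-(p^*E\Psi)H=0$.

Taking a nonzero subsystem block of $p$ contradicts Assumption 2 in either case. ◇

**Proof of Theorem 3.** Sufficiency follows from Lemmas 4 and 1.

For necessity, the Kalman gain is stabilizing, and $TT^*=S$ is block diagonal by Theorem 2. Choose $L^+$ real rational and block diagonal. Put $\Pi=I-LL^+$ and $R=S-MM^*$. Since $\Pi T=\Pi M$, we have $S\Pi^*=TM^*\Pi^*$. Thus
$$
R\Pi^*=LU,\qquad U:=T_vM^*\Pi^* .
$$
The matrix $U=L^+R\Pi^*$ is block diagonal. By (3), it also satisfies
$$
U=\Phi\,(GU+NM^*\Pi^*),
$$
and the right side has zero diagonal blocks. So $U=0$, $R\Pi^*=0$ and $\Phi NM^*\Pi^*=0$. The block columns of $\Phi$ have full column rank, so $NM^*\Pi^*=0$.

As $R=R^*$, the first two identities of (4) now hold with
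$$
X=L^+R(L^+)^*,\qquad Y=GX+NM^*(L^+)^* .
$$
Define $Z$ by the third identity. Finally, apply (a.3) with $\Psi=\Phi$. Since $L$ is left invertible, $TT^*=S$ implies (5). ◇

**Proof of Theorem 4.** Suppose that (4) and (5) hold. Every $i$ has two neighbours $a,b$ that are not adjacent and have no other common neighbour. On a torus take $i\pm g_1$, and on a graph of large girth take any two. Entry $(a,b)$ of (5) reads $\Phi_{ai}Z_i\Phi_{bi}=0$. Hence $Z=0$, and the diagonal of (5) then gives $X=0$.

With $X=Z=0$, equations (4) and (5) are exactly (6). Part (i) follows from Lemma 3 and Theorem 3.

For (ii), suppose that the Kalman gain is block diagonal. Then (6) holds, since necessity does not use observability. Every matrix $\Psi$ with entries $\tau_{ij}\Phi_{ij}$, where $\tau_{ij}=\tau_{ji}$ is real, satisfies (5). These matrices form a connected set containing $\Phi$. By Lemma 4, no eigenvalue of $F_\Psi$ meets the unit circle on this set. So every such $F_\Psi$ is stable.

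Now give one edge $\{i,j\}$ the factor $\tau$, and all other edges the factor zero. Then
$$
\operatorname{tr}F_\Psi^2=\operatorname{tr}F^2+2\tau^2\,\Phi_{ij}\Phi_{ji}(H_iE_i)(H_jE_j).
$$
This is unbounded in $\tau$, which is impossible for stable matrices of fixed size. ◇

**Proof of Theorem 5.** We first note that, if $F_i$ is stable, $N_i$ has full row rank on the unit circle. Suppose that $u^*N_i(\lambda)=0$ there, and put $p^*=u^*H_i(\lambda I-F_i)^{-1}$. Then $p^*B_i=0$ and $p^*K_i=0$, so $p^*(\lambda I-A_i)=u^*H_i$. Assumption 2 gives $u=0$.

*Necessity.* By Theorem 3, (4) and (5) hold. For a channel $f$, let $o(f)$ be its owner and $s(f)$ the subsystem feeding it. Entry $(f,f')$ of each term in (5) can be nonzero only in the following case.

| Term | Condition |
|---|---|
| $X$ | $o(f)=o(f')$ |
| $\Phi Z\Phi^*$ | $s(f)=s(f')$ |
| $\Phi Y$ | $s(f)=o(f')$ |
| $Y^*\Phi^*$ | $o(f)=s(f')$ |

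No subsystem feeds itself, and no two feed each other. So the third condition is incompatible with each of the others. Hence $\Phi Y=0$, and therefore $Y=0$. It follows that $X=\Phi Z\Phi^*$ and that $X$ is block diagonal with respect to the links.

Every $\theta\Phi$ with $|\theta|=1$ now satisfies (5). By Lemma 4 and continuity from $\theta=1$, all these $F_{\theta\Phi}$ are stable. By compactness, some $k$ satisfies $\|F_{\theta\Phi}^k\|<1$ for all $|\theta|=1$. The maximum principle extends this bound to $|\theta|\le1$. Taking $\theta=0$ shows that every $F_i$ is stable.

Put $\Gamma=\Phi G$. The identity
$$
\det(\lambda I-F_{\theta\Phi})=\det(\lambda I-F)\,\det\big(I-\theta\Gamma(\lambda)\big) \tag{a.4}
$$
shows that $\Gamma(\lambda)$ has spectral radius less than one for $|\lambda|=1$. From (4) and (5),
$$
X=\Gamma X\Gamma^*+\Phi NN^*\Phi^*. \tag{a.5}
$$
Thus $X=\sum_{k\ge0}\Gamma^k\Phi NN^*\Phi^*(\Gamma^*)^k$ on the unit circle. This sum is positive semidefinite and uniformly bounded there, so $X$ has no pole there.

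Assign to each link its diagonal block of $X$. With $Y=0$, the identities (4) say that the isolated residual has constant density $S_i$, that its cross density with $\tilde z_i$ is zero, and that $\tilde z_i$ has density $Z_i$. The identity $X=\Phi Z\Phi^*$ says that the outgoing links have the assigned densities and zero cross densities. Since all processes are Gaussian, properties 1–3 follow.

*Sufficiency.* Form $X$ from the assigned densities, and put $Y=0$ and $Z=GXG^*+NN^*$. Properties 1–3 give (4) and (5), and hence (a.5).

Suppose that $u^*=\theta u^*\Gamma(\lambda)$ for some $\theta\in(0,1]$ and $|\lambda|=1$. Then (a.5) gives
$$
(1-\theta^{-2})\,u^*Xu=\|u^*\Phi N\|^2 .
$$
The left side is nonpositive, so $u^*\Phi N=0$. Since $N$ has full row rank, $u^*\Phi=0$, and thus $u=0$.

By (a.4), no eigenvalue of $F_{\theta\Phi}$ meets the unit circle as $\theta$ runs from $0$ to $1$. Since $F$ is stable, so is $F_\Phi$. Lemmas 4 and 1 complete the proof. ◇

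**Proof of Corollary 1.** (i) On the unit circle, $Z_i\ge N_iN_i^*>0$. An output feeding two different subsystems would give a nonzero entry of $\Phi Z\Phi^*=X$ between channels with different owners. This is impossible, because $X$ is block diagonal by subsystem.

(ii) The sufficiency argument for Theorem 5 gives stability and whiteness using only the stability of the $F_i$, the full row rank of the $N_i$ on the unit circle, and properties 1–3. All of these are preserved when subsystems are copied and links of equal density are rematched.

Attach each delay to the sending subsystem. This adds stable states and multiplies the rows of $G_i$ and $N_i$ belonging to that link by a common power of $\lambda^{-1}$. The same conditions again hold. Lemma 4 gives the residual covariance, and Lemma 1 gives optimality when the new network is observable.

(iii) The stabilizing Riccati solution is unique, so translation invariance makes $K_i$ and $S_i$ independent of $i$. By the first identity of (4), so is $X_i$. The density of a link therefore depends only on its index $k$. ◇

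## References

[1] T. Zhou, "On the controllability and observability of networked dynamic systems," arXiv:1401.4335, 2014.

[2] T. Zhou, "Coordinated one-step optimal distributed state prediction for a networked dynamical system," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[3] B. Bamieh, F. Paganini and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Automatic Control*, vol. 47, pp. 1091–1107, 2002.

[4] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[5] J. Arbelaiz, B. Bamieh, A. E. Hosoi and A. Jadbabaie, "Optimal estimation in spatially distributed systems: how far to share measurements from?" *IEEE Trans. Automatic Control*, 2024.

[6] A. McCurdy and E. Jensen, "Complete decentralization of linear quadratic Gaussian control for the discrete wave equation," *Proc. IEEE Conf. Decision and Control*, pp. 6162–6168, 2025.

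[7] A. McCurdy, I. Collins and E. Jensen, "Conditions for complete decentralization of the linear quadratic regulator," arXiv:2604.03490, 2026.

[8] R. K. Mehra, "On the identification of variances and adaptive Kalman filtering," *IEEE Trans. Automatic Control*, vol. 15, pp. 175–184, 1970.

[9] H. L. Trentelman, A. A. Stoorvogel and M. Hautus, *Control Theory for Linear Systems*, Springer, 2001.

[10] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Archive for Rational Mechanics and Analysis*, vol. 45, pp. 321–351, 1972.

[11] C. Langbort, R. S. Chandra and R. D'Andrea, "Distributed control design for systems interconnected over an arbitrary graph," *IEEE Trans. Automatic Control*, vol. 49, pp. 1502–1519, 2004.

[12] P. J. Burke, "The output of a queuing system," *Operations Research*, vol. 4, pp. 699–704, 1956.

[13] F. P. Kelly, *Reversibility and Stochastic Networks*, Wiley, 1979.
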